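# Finite-Sample Tests and a Wilks Theorem for DEA Estimators in Non-parametric Frontier Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference with data envelopment analysis (DEA) rests on hypotheses about the technology, such as convexity or constant returns to scale. This paper gives a single test of these and other nested hypotheses whose level is guaranteed for every sample size and any numbers $p$, $q$ of inputs and outputs. The test compares two counts read from the efficiency scores. It assumes that the density of each firm's inefficiency, given the rest of the data, is non-increasing, or departs from this by at most a known amount. The frontier need not be smooth, and firms need not be independent or identically distributed. For random samples with regular densities and a Lipschitz frontier, the test detects non-convexity of average size $n^{-2/(p+q+1)}$ in the interior of the design, which is smaller than the error of the unrestricted estimator. For independent firms with exponential inefficiency, the likelihood ratio obeys an exact identity, under which each firm that loses its efficient status accounts for two degrees of freedom. The matching limit law is proved for tests of convexity and, when $p+q\ge3$, of constant returns, on interior regions of regular frontiers.

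**Key words:** data envelopment analysis, free disposal hull, specification test, sign test, likelihood ratio.

## 1 Introduction

Every application of DEA begins with choices about the production set. The analyst decides whether it is convex, whether returns to scale are constant, which variables matter, and which firms share it. A false restriction makes the efficiency estimates inconsistent. Ignoring a true one can slow their convergence.

Kneip, Simar and Wilson (2006) found the limit law of the DEA estimator at a point and proved two bootstraps consistent. Their argument localizes the estimator near a strictly convex frontier, and they note that it fails when the frontier is linear or conical. Their simulations also show how strongly coverage depends on the subsample size. Using this theory therefore requires knowledge of the shape of the technology, and tests of shape built on similar asymptotics inherit the same difficulties.

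Several such tests exist. Banker (1993) showed that DEA is a maximum likelihood estimator when the inefficiency density is decreasing, and Banker (1996) proposed $F$ tests that neglect the estimation error of the frontier. Simar and Wilson (2002, 2011) use smoothing or sub-sampling. Kneip, Simar and Wilson (2016) and Daraio et al. (2018) split the sample and compare bias-corrected mean scores. Their tests are justified asymptotically, for random samples and smooth frontiers. Rønn-Nielsen et al. (2019) give permutation tests. These are exact under exchangeability, which restricts the distribution of firms as well as the technology.

This paper shows that a test can be calibrated without estimating any bias, rate or density. Let $\widehat\theta^0_j\le\widehat\theta^1_j$ be the input efficiency scores of firm $j$ with and without the restriction, and put

$$N=\#\{j:\widehat\theta^0_j<\widehat\theta^1_j=1\},\qquad M=\#\{j:0<1-\widehat\theta^1_j<\widehat\theta^1_j-\widehat\theta^0_j\}.\tag{1.1}$$

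Thus $N$ counts the firms that the restriction makes inefficient. The count $M$ is taken over the mirror image of the gap between the two estimated frontiers. If the restriction is true and inefficiency densities are non-increasing, Theorem 1 gives

$$E\left[(1-v)^N(1+v)^M\right]\le1\qquad\text{for all }0\le v\le1.\tag{1.2}$$

The numbers of heads and tails in a stopped sequence of fair coin tosses satisfy the same inequality. A sequential sign test is therefore valid, whatever the frontier and the sample size. Theorem 2 gives the corresponding law of the likelihood ratio. Theorem 3 bounds the power of the sign test. In the leading cases the test resolves departures as small as the error of the *restricted* estimator.

Several ingredients have antecedents. The counting identity in Lemma 2 is a version of identities of Clarkson (1993) and Ardila and Maneva (2009). Comparing an unseen gap with an adjacent observed one goes back to Robson and Whitlock (1964), and averaging over $v$ is the mixture method of Robbins (1970). The link between the vertices of one hull and the mass it misses is due to Efron (1965). For Poisson samples it was developed through stopping sets by Zuyev (1999), Baldin and Reiß (2016), Reiß and Selk (2017) and Last and Molchanov (2025), with results that include moment identities and normal limits. Theorem 2(a) is an analogue for two nested hulls. What is added here is the removal of both unknowns of the testing problem. Conditioning on the restricted estimate removes the frontier, and reflection in the unrestricted estimate removes the distribution of inefficiency.

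Section 2 sets out the model. The test is given in Section 3, the likelihood ratio is treated in Section 4, and power in Section 5. Section 6 concludes, and longer proofs are in the appendix.

## 2 A Statistical Model for Nested Envelopment Estimators

Firm $i$ uses strictly positive inputs $X_i\in\mathbb R^p$ to produce strictly positive outputs $Y_i\in\mathbb R^q$. Write $d=p+q$. The plan $(X_i,Y_i)$ lies in a closed production set $\Psi\subset\mathbb R^d_+$ with strongly disposable inputs and outputs, in which production requires some input. The set may depend on a label such as a group or a period.

Let $\omega_i$ be the sum of the components of $X_i$, and let $Z_i=(X_i/\omega_i,Y_i)$. The $Z_i$ and the labels form the *design*. Probabilities are conditional on the design unless stated otherwise.

The design confines each firm to a ray. Its *level* on that ray is $R_i=\varphi(\omega_i)$, where $\varphi$ is continuous, strictly increasing and unbounded above. Let $g_i$ be the lowest attainable level on the ray, and call $U_i=R_i-g_i\ge0$ the inefficiency. With $\varphi=\log$, this is minus the logarithm of the Farrell input measure.

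An estimator of $\Psi$ defines a *rule* $h$. Given a set $S$ of firms with levels $r_i$, $i\in S$, let $h_j(S)\in[-\infty,\infty]$ be the infimum of the levels on ray $j$ that belong to the estimate. Firm $j\in S$ is *efficient in $S$* if $r_j=h_j(S)$. We compare a restricted rule $h^0$ with an unrestricted rule $h^1$.

**Assumption 1.** *The rules are measurable, $h^0\le h^1$, and each satisfies:*

*(a) $h_j(S)\le r_j$ for $j\in S$, and $h(S)$ does not increase when firms are added or levels are lowered;*

*(b) for $S\subset S'$, if $r_j>h_j(S)$ for all $j\in S'\setminus S$, or if $r_j>h_j(S')$ for all $j\in S'\setminus S$, then $h(S)=h(S')$.*

Part (b) says that inefficient firms do not affect the estimate. Write $h(-j)$ for the rule applied to all firms except $j$. By (b), firm $j$ is efficient in the full sample if and only if $R_j\le h_j(-j)$.

The main examples follow. FDH is the free disposal hull, VRS its closed convex hull, and CRS its closed convex conical hull.

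| Hypothesis | Restricted estimator | Unrestricted estimator |
|---|---|---|
| Convexity | VRS | FDH |
| Constant returns, with convexity | CRS | VRS |
| Non-increasing returns, with convexity | VRS with the origin added | VRS |
| Some variables can be dropped or summed | reduced variables, keeping an input | all variables |
| Groups share one technology | pooled sample | own group |
| No technical regress | own and earlier periods | own period |
| Given plans are attainable | these plans added | no plans added |

In the last four rows any of FDH, VRS and CRS may be used, and its shape restrictions are then part of the hypothesis. The groups may be arbitrary bins of an environmental variable.

**Lemma 1.** *Every pair in the table satisfies Assumption 1.*

**Proof.** Nesting and (a) are clear. If $r_j>h_j(S)$, the plan of firm $j$ already belongs to the estimate from $S$. This gives the first case of (b).

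Suppose next that all firms of $S'\setminus S$ are inefficient in $S'$. For FDH, each is dominated by a firm or added plan with strictly smaller inputs. Repeating this step leads to an added plan or to an efficient firm, which must lie in $S$.

For VRS and CRS, suppose that some firm of $S'$ lies outside the estimate from $S$. Then a function $\ell(x,y)=u^Tx-v^Ty-c$, with $u,v\ge0$, is negative at this firm and non-negative on that estimate. For CRS we may take $c=0$. After a small increase of $u$, all its components are positive. Choose the firm of $S'$ that minimizes $\ell$ (for VRS) or maximizes $v^TY_j/u^TX_j$ (for CRS). It is efficient in $S'$ and is not in $S$, a contradiction.

These arguments apply also in reduced variables and within groups. They apply period by period, since a firm that is inefficient in its own period remains so against the larger estimates of later periods. ■

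When a hypothesis in the table is true, the restricted estimate is contained in the true technology. Only this consequence is used:

$$H_0:\quad h^0_j(S)\ge g_j\ \text{ for all }j,S,\text{ whenever all }r_i\ge g_i.$$

Firms are counted over a *window* $T\subset\{1,\dots,n\}$, which may depend on the design and may be the whole sample. All firms are used to estimate the frontiers.

**Assumption 2.** *There are known constants $\gamma\ge1$ and $\eta\ge0$ with the following property. The vector of levels has a density $f$ with respect to a product of $\sigma$-finite measures on $[g_i,\infty)$, and for $i\in T$ the $i$th measure is Lebesgue measure on $(g_i+\eta,\infty)$. Moreover,*

$$f(r)\le\gamma f(r')\tag{2.1}$$

*whenever $r'$ is obtained from $r$ by lowering one coordinate $i\in T$ to a value above $g_i+\eta$.*

The *basic case* is $\gamma=1$, $\eta=0$. It includes exponential and half-normal inefficiencies, with a different scale for each firm and with atoms at full efficiency. It includes the simulation designs of Kneip et al. (2006). Since (2.1) is preserved under mixing, the scales may be unobserved and arbitrarily dependent across firms and periods.

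Increasing densities can be handled in three ways.

- If the log-density has derivative at most $K>0$ in each $\omega_i$, the choice $\varphi(\omega)=e^{K\omega}$ gives the basic case.
- The constant $\gamma$ allows a bounded relative increase.
- The margin $\eta$ allows arbitrary behavior near the frontier, including a density that vanishes there.

Some restriction is unavoidable, for the reason given by Bahadur and Savage (1956). Move each firm, with arbitrarily small probability, toward the frontier of a larger technology that satisfies the hypothesis. This makes the hypothesis true and barely changes the law of the data. A test valid for all inefficiency distributions would thus have no power beyond its level.

## 3 A Sign Test with Guaranteed Level

Let $a_j\le b_j$ be the values of $h^0_j$ and $h^1_j$ on the full sample. Define

$$F=\{j\in T:R_j>a_j+\eta\},\tag{3.1}$$

$$N=\#\{j\in F:R_j=b_j\},\qquad M=\#\{j\in F:0<R_j-b_j<b_j-a_j-\eta\}.$$

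The firms counted by $M$ are called *mirror firms*. In the basic case, with $\varphi(\omega)=\omega$ and the whole sample as window, these are the counts (1.1). The test rejects when $W\ge1/\alpha$, where

$$W=\int_0^1(1-v)^N(1+v/\gamma)^M\,dv.\tag{3.2}$$

For $\gamma=1$, this incomplete beta integral is

$$W=\frac{\sum_{l=0}^{M}\binom{N+M+1}{l}}{(N+M+1)\binom{N+M}{N}}.$$

For example, at $\alpha=0.05$ and $N=0,5,10$, the test rejects when $M\ge7,18,27$, respectively.

The analysis begins with an identity that holds for every data set. Fix the levels and any set $F$ of firms. For $J\subset F$, let $J^c$ consist of all firms outside $J$. Let $N_J$ be the number of firms of $F\setminus J$ that are $h^1$-efficient in $J^c$. Call $J$ *exposed* if $r_j\le h^1_j(J^c)$ for all $j\in J$.

**Lemma 2.** *Under Assumption 1, for $0\le v\le1$,*

$$\sum_{J\subset F,\ J\text{ exposed}}v^{|J|}(1-v)^{N_J}=1.$$

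**Proof.** Delete each firm of $F$ independently with probability $v$. Let $S$ be the set of all remaining firms, and put $J(S)=\{j\notin S:r_j\le h^1_j(S)\}$.

Suppose $J(S)=J$. By Assumption 1(b), $h^1(J^c)=h^1(S)$. Hence $J$ is exposed, and every deleted firm outside $J$ is inefficient in $J^c$. So all of $J$ was deleted, and all $N_J$ efficient firms were kept.

Conversely, suppose that $J$ is exposed, all of $J$ is deleted, and these $N_J$ firms are kept. Then $J^c\setminus S$ consists of firms that are inefficient in $J^c$. Hence $h^1(S)=h^1(J^c)$ and $J(S)=J$.

The summands are therefore the probabilities of the possible values of $J(S)$. ■

**Theorem 1.** *Suppose that Assumptions 1–2 and $H_0$ hold.*

*(a) For every $n$, every design and every $v\in[0,1]$,*

$$E\left[(1-v)^N(1+v/\gamma)^M\right]\le1.$$

*Consequently $\operatorname{Prob}(W\ge1/\alpha)\le\alpha$.*

*(b) If (2.1) is assumed only when the coordinate being lowered satisfies $r_i<g_i+\delta$, then*

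$$\operatorname{Prob}(W\ge1/\alpha)\le\alpha+\operatorname{Prob}\Big(\max_{j\in T}(b_j-g_j)>\delta/2\Big).$$

**Proof.** Fix $F\subset T$, let $B=F^c$, and put $\bar a_j=h^0_j(B)+\eta$. By Assumption 1(b), the random set (3.1) equals $F$ if and only if

$$r_i\le\bar a_i\ \ (i\in B\cap T)\qquad\text{and}\qquad r_j>\bar a_j\ \ (j\in F),\tag{3.3}$$

and in that case $a=h^0(B)$. The first condition involves only the levels $r_B$. Fix levels $r_B$ that satisfy it, and let $O=\prod_{j\in F}(\bar a_j,\infty)$. Under $H_0$ we have $\bar a_j\ge g_j+\eta$. Thus the dominating measure on $O$ is Lebesgue measure, and (2.1) applies there. It suffices to show that

$$\int_O(1-v)^N(1+v/\gamma)^Mf\,dr_F\le\int_Of\,dr_F,\tag{3.4}$$

and then to integrate over $r_B$ and sum over $F$.

Expand $(1+v/\gamma)^M$ as the sum of $(v/\gamma)^{|J|}$ over all sets $J$ of mirror firms. Fix $J\subset F$ and write $b^J=h^1(J^c)$. Neither $b^J$ nor $N_J$ depends on $r_J$. By Assumption 1(b), all members of $J$ are mirror firms if and only if

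$$b^J_j<r_j<2b^J_j-\bar a_j\qquad(j\in J),\tag{3.5}$$

and then $N=N_J$.

Hold the other coordinates fixed and replace $r_j$ by $2b^J_j-r_j$ for each $j\in J$. This reflection preserves Lebesgue measure. It maps the box (3.5), when non-empty, onto the box $\bar a_j<r_j<b^J_j$, $j\in J$. The latter box lies in $O$, and $J$ is exposed on it. The reflection lowers $|J|$ coordinates, so (2.1) gives

$$\int_O\mathbf 1\{(3.5)\}(1-v)^{N}f\,dr_F\le\gamma^{|J|}\int_O\mathbf 1\{J\text{ exposed}\}(1-v)^{N_J}f\,dr_F.$$

Multiply by $(v/\gamma)^{|J|}$, sum over $J$, and apply Lemma 2 under the integral. This proves (3.4). Integration over $v$ gives $EW\le1$, and Markov's inequality completes (a).

For (b), count only the mirror firms with $R_j<g_j+\delta$. The same proof applies to this count and uses only the weaker form of (2.1). Every mirror firm satisfies $R_j<2b_j-a_j\le g_j+2(b_j-g_j)$. The two counts therefore agree when $\max_{j\in T}(b_j-g_j)\le\delta/2$. ■

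Part (b) connects the test with the usual asymptotic setting. Suppose that firms are independent, with inefficiency densities that are equicontinuous and bounded away from zero at the frontier. Then, for every $\gamma>1$, its condition holds with $\eta=0$ and some $\delta>0$. So the test is asymptotically valid without any monotonicity, provided the unrestricted estimator is uniformly consistent on the window.

## 4 Distribution of the Likelihood Ratio

From now on the statistics are computed with $\gamma=1$ and $\eta=0$. Assumption 2 is replaced by the following.

**Assumption 3.** *Given the design, the $R_i$ are independent and have continuous distribution functions.*

Let $A_j(r)=-\log\operatorname{Prob}(R_j>r)$ be the cumulative hazard, and put

$$\lambda_j=A_j(b_j)-A_j(a_j),\qquad\Lambda=\sum_{j\in T}\lambda_j.$$

Suppose the $U_j$ are exponential with mean $\sigma$ and $H_0$ holds. Then $\Lambda=\sum_{j\in T}(b_j-a_j)/\sigma$. For the whole sample and known $\sigma$, this is the log-likelihood ratio of the two models. For a smaller window it is the window's contribution to that ratio.

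**Theorem 2.** *Let Assumptions 1 and 3 hold, whether or not $H_0$ is true.*

*(a) For every $n$ and every real $u$,*

$$E\exp\{uN-(e^u-1)\Lambda\}=1.\tag{4.1}$$

*In particular, $E\Lambda=EN=E(\Lambda-N)^2$.*

*(b) Along any sequence of fixed or random designs for which $N/\nu_n\to1$ in probability, with constants $\nu_n\to\infty$,*

$$(\Lambda-N)/\sqrt N\ \xrightarrow{\ \mathcal D\ }\ \mathcal N(0,1).$$

In this sense $2\Lambda$ is asymptotically chi-squared with $2N$ degrees of freedom.

**Proof.** Condition on the design, on $F$ and on $R_B$. By (3.3), the variables $\xi_j=A_j(R_j)-A_j(a_j)$, $j\in F$, are independent standard exponentials. Represent $R_j$ as the quantile transform of $\xi_j$. Let $P_\kappa$ be the law under which the $\xi_j$ instead have rate $\kappa=e^u$.

Let $I$ be the set of $h^1$-efficient firms in $F$. By Assumption 1(b), a given set $I$ occurs if and only if its members are efficient in $B\cup I$ and

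$$\xi_j>A_j\big(h^1_j(B\cup I)\big)-A_j(a_j)\qquad(j\in F\setminus I).$$

The first requirement and these thresholds depend only on $\xi_I$. The thresholds are non-negative because $h^1(B\cup I)\ge h^0(B\cup I)=a$. On this event they equal $\lambda_j$, while $\lambda_i=\xi_i$ for $i\in I$ and $\lambda_i=0$ for $i\in T\setminus F$.

Integrating out $\xi_{F\setminus I}$ shows that $(I,\xi_I)$ has density $\kappa^Ne^{-\kappa\Lambda}$ under $P_\kappa$, on a set that does not depend on $\kappa$. Hence

$$\mathcal L_u=\exp\{uN-(e^u-1)\Lambda\}$$

is the likelihood ratio of $(I,\xi_I)$ under $P_\kappa$ against $P_1$. This proves (4.1). Since $N\le n$ and $\Lambda\le\sum\xi_j$, we may differentiate twice at $u=0$, which gives the moments.

For (b), apply Markov's inequality to (4.1). The choice $u=-1$ gives $\Lambda=O_p(\nu_n)$. The choices $u=\pm\nu_n^{-1/2}$ then show that $\Xi_n=(N-\Lambda)/\sqrt{\nu_n}$ is tight, so $\Lambda/\nu_n\to1$ in probability. Fix $t>0$ and take $u=t/\sqrt{\nu_n}$. Then

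$$\mathcal L_u=\exp\{t\Xi_n-t^2/2+o_p(1)\}.$$

We check uniform integrability. The law $P_\kappa$ is obtained by dividing all $\xi_j$ by $\kappa>1$. This lowers the levels, and by Assumption 1(a) it cannot increase $\Lambda$. Averaging over the conditioning variables,

$$E[\mathcal L_u;\Lambda>2\nu_n]=P_\kappa(\Lambda>2\nu_n)\le\operatorname{Prob}(\Lambda>2\nu_n)\to0.$$

On $\{\Lambda\le2\nu_n\}$, the identity $\mathcal L_u^2=\mathcal L_{2u}\exp\{(e^u-1)^2\Lambda\}$ and (4.1) bound the second moment.

Every subsequential limit $\Xi$ therefore satisfies $Ee^{t\Xi}=e^{t^2/2}$ for all $t>0$. This equality extends analytically to $\operatorname{Re}t>0$ and by continuity to the imaginary axis. Thus $\Xi$ is standard normal. ■

Let $\mathcal G$ be the $\sigma$-field generated by the design, $F$, $R_B$, $I$ and $\xi_I$. It determines $a$, $b$, $N$ and $\Lambda$. The proof also shows that, given $\mathcal G$, the variables $A_j(R_j)-A_j(b_j)$ of the $h^1$-inefficient firms in $T$ are independent standard exponentials. In particular, $M$ is then a sum of independent Bernoulli variables, one for each such firm, with means

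$$\pi_j=1-\exp\{-[A_j(2b_j-a_j)-A_j(b_j)]\}.\tag{4.2}$$

To verify the condition in Theorem 2(b), and later to study power, we need two regularity assumptions.

**Assumption 4.** *For some $L\ge1$, the hazard rate of every $U_i$ is $L$-Lipschitz on $[0,1]$ and lies between $1/L$ and $L$ there.*

The unit interval is only a normalization, since $\varphi$ may be rescaled.

**Assumption 5.** *(a) The $(Z_i,R_i)$ are iid, and $\varphi$ has a continuous positive derivative. (b) $Z_i$ has a bounded density on a compact set of strictly positive input mixes and outputs, on which the frontier level $g$ is Lipschitz. (c) $T=\{i:Z_i\in\mathcal T\}$, where $\mathcal T$ is compact with positive measure and the density of $Z_i$ is bounded away from zero on a neighborhood of $\mathcal T$.*

**Proposition 1.** *Let Assumptions 3–5 hold, with expectations taken over the design as well. Suppose that $\Psi$ is convex, and that the frontier points over $\mathcal T$ have supporting hyperplanes whose unit normals have all coordinates uniformly bounded away from zero. Then $N/EN\to1$ in probability in each of the following cases.*

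*(a) VRS is tested against FDH. Here $EN\asymp n^{1-1/d}$.*

*(b) CRS is tested against VRS, $d\ge3$, and $\Psi$ is a cone whose boundary is twice continuously differentiable, with $d-2$ non-zero principal curvatures, near the frontier over $\mathcal T$. Here $cn^{1-2/d}\le EN\le Cn^{1-2/d}\log n$ for large $n$ and some constants $c,C>0$.*

The proof is in the appendix.

**Corollary 1.** *Consider either case of Proposition 1.*

*(a) Let $\varphi=\log$ and let the $U_i$, given the design, be exponential with a common unknown mean. Put $S_k=-\sum_{j\in T}\log\widehat\theta^k_j$, and let $m$ be the number of $h^1$-inefficient firms in $T$. The test that refers*

$$\Gamma=\frac{(S_0-S_1)/N}{S_1/m}$$

*to the $F(2N,2m)$ distribution has asymptotically exact size.*

*(b) Without any parametric or monotonicity assumption, $(M-N)/\sqrt{M+N}$ is asymptotically standard normal for the convexity test when $d=2$, and for the returns-to-scale test when $3\le d\le5$.*

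The proof is in the appendix. Part (a) has the form of the $F$ test of linear regression, with efficient firms in the role of fitted parameters.

It also shows what happens if $S_0/S_1$ is referred to $F(2|T|,2|T|)$, in the manner of Banker (1996). For $\alpha<1/2$, the critical value exceeds 1 by an amount of order $n^{-1/2}$, whereas $S_0/S_1-1=\Gamma N/m$. In case (b) of Proposition 1, the probability of a false rejection therefore tends to 0 when $d=3$ and to 1 when $d\ge5$.

## 5 Power of the Sign Test

Suppose now that the unrestricted model is correct, so that $h^1\ge g$ at attainable levels. Measure the departure from the hypothesis by

$$\Delta=\inf_{g^0}\sum_{j\in T}\min\{1,|g_j-g^0_j|\}.$$

The infimum is over the frontiers of all technologies that satisfy the hypothesis. We use only that the restricted estimate $a$ is one of them.

Let $n_k$ be the expected number of $h^k$-efficient firms in $T$, and put

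$$\tau_j=\min\{1,h^1_j(-j)-g_j\},\qquad Q=\sum_{j\in T}E\tau_j^2.$$

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, and let the unrestricted model be correct. For $\alpha,\beta\in(0,1)$ there is a constant $C_*$, depending only on $L$, $\alpha$ and $\beta$, such that for every $n$ and every design,*

$$\Delta\ge C_*\left\{1+n_0+Q+\sqrt{n_1\log(2+n_1)}\right\}\quad\Longrightarrow\quad\operatorname{Prob}(W\ge1/\alpha)\ge1-\beta.$$

The proof is in the appendix. The total error of the unrestricted estimator is of order $n_1$, but this quantity enters only through a square root. Its first-order effect cancels in $M-N$, which is why no bias correction is needed.

**Corollary 2.** *Let Assumptions 3–5 hold. Put*

- *$\epsilon_n=n^{-2/(d+1)}$ for the test of convexity;*
- *$\epsilon_n=n^{-2/d}$ for the test of constant returns, when $\Psi$ is convex and $d\ge3$;*
- *$\epsilon_n=n^{-5/6}\sqrt{\log n}$ for the test of constant returns, when $\Psi$ is convex and $d=2$.*

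*For every $\beta>0$ there is a $C$ such that, unconditionally and for all large $n$,*

$$\operatorname{Prob}\big(\Delta/n\ge C\epsilon_n\text{ and }W<1/\alpha\big)\le\beta.$$

*This holds uniformly over technologies and distributions that satisfy the assumptions with common bounds.*

**Proof.** Lemma A2 in the appendix bounds the averages of $n_0$, $n_1$ and $Q$ over the design. For convexity they are $O(n^{1-2/(d+1)})$, $O(n^{1-1/d})$ and $O(n^{1-2/d})$. For constant returns they are $O(n^{1-2/d})$, $O(n^{1-2/(d+1)})$ and $O(n^{1-2/d})$. By Markov's inequality, the braces in Theorem 3 are $O_p(n\epsilon_n)$ in each case. Now apply the theorem conditionally on the design, with $\beta/2$ in place of $\beta$. ■

The convexity test thus detects departures far below the FDH error $n^{-1/d}$. For comparison, the convexity statistic of Kneip et al. (2016) has a standard error of order $n^{-1/2}$ when $d\le3$ and $n^{-1/d}$ otherwise. That statistic measures a difference of mean efficiencies, which is not the same quantity as $\Delta/n$.

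## 6 Conclusions

Under a non-increasing inefficiency density, or a known relaxation of it, the standard hypotheses of frontier analysis can be tested at a guaranteed level in any sample. One statistic and one set of critical values serve for all of them. The only computation needed is that of the two sets of efficiency scores. Kinks, flat pieces and cones require no special treatment.

There are limits to these results. The finite-sample test is conservative, and its detection rates are not claimed to be minimax. Theorems 1, 2(a) and 3 allow the whole sample as window, but the condition for the normal limit has been verified only for interior windows. No simulations are reported, so power at the sample sizes common in applications remains to be measured.

## A Appendix

Constants $c,C>0$ may change from line to line. In Lemma A1 and the proof of Theorem 3 they depend only on $L$.

Put $e_j=\min\{1,(g_j-a_j)_+\}$. Call $j\in T$ *regular* if it is $h^1$-inefficient and $\tau_j\le1/4$. Let $\mu=E(M\mid\mathcal G)$, which is the sum of (4.2) over the $h^1$-inefficient firms in $T$.

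**Lemma A1.** *Under the conditions of Theorem 3:*

*(a) if $\tau_j\le1/4$, then $\lambda_j\le L\tau_j$ and $\pi_j\ge\lambda_j+c_0e_j-C\tau_j^2$, where $c_0=e^{-L}/(2L)$; if also $e_j=0$, then $\pi_j\le\lambda_j+C\tau_j^2$;*

*(b) given the levels of the other firms,*

$$\operatorname{Prob}(j\text{ not regular})\le4L\tau_j,\qquad E[\lambda_j;\ j\text{ not regular}]\le16L^2\tau_j^2.$$

**Proof.** (a) Let $w=b_j-\max\{a_j,g_j\}$, so that $0\le w\le b_j-g_j\le\tau_j$. Then $\lambda_j=A_j(b_j)-A_j(b_j-w)\le L\tau_j$. The Lipschitz condition gives

$$|A_j(b_j+w)-A_j(b_j)-\lambda_j|\le L\tau_j^2.$$

If $e_j=0$, then $2b_j-a_j=b_j+w$, and the upper bound follows.

In general $2b_j-a_j\ge b_j+w+e_j/2$, and the right side is at most $g_j+1$. The hazard increment in (4.2) is thus at least $\lambda_j+e_j/(2L)-L\tau_j^2$. The function $1-e^{-x}$ is 1-Lipschitz for $x\ge0$, is at least $x-x^2/2$ there, and has slope at least $e^{-L}$ on $[0,L]$. Since $\lambda_j+e_j/(2L)\le L$, the lower bound follows.

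(b) The variable $\tau_j$ is determined by the other firms. If $\tau_j>1/4$, use $\lambda_j\le A_j(R_j)$, which has mean 1. Otherwise $j$ fails to be regular only if $U_j\le\tau_j$. This has probability at most $L\tau_j$, and $\lambda_j\le L\tau_j$. ■

**Proof of Theorem 3.** We use a fixed number of events. Each has probability as close to 1 as desired once $K$ below, and then $C_*$, are large enough.

*Step 1: the restricted estimate passes beyond the true frontier.* By the definition of $\Delta$,

$$\sum_Te_j\ge\Delta-\sum_T\min\{1,(a_j-g_j)_+\}.$$

We have $a_j\le h^0_j(-j)$, and $\operatorname{Prob}(U_j\le s)\ge s/(2L)$ for $0\le s\le1$. Conditioning on the other firms therefore gives

$$E\min\{1,(a_j-g_j)_+\}\le2L\operatorname{Prob}\big(R_j\le h^0_j(-j)\big).$$

These bounds sum to $2Ln_0$. Hence $\sum_Te_j\ge\Delta/2$ with high probability.

Put $e'_j=e_j\min\{1,\Delta/(2\sum_Te_i)\}$. Then $\sum_Te'_j\le\Delta/2$ always, with equality with high probability. Moreover, $e'_j$ does not depend on $R_j$. Indeed, it vanishes if $h^0_j(-j)\ge g_j$. Otherwise $j$ is $h^0$-inefficient at every attainable level, and $a=h^0(-j)$.

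*Step 2: the conditional mean of $M$ exceeds $\Lambda$.* By Lemma A1(a),

$$\mu\ge\Lambda+c_0\sum_Te'_j-D,\qquad D=C\sum_T\tau_j^2+\sum_{j\in T\text{ not regular}}(\lambda_j+c_0e'_j).$$

By Lemma A1(b), Step 1 and the Cauchy–Schwarz inequality,

$$ED\le CQ+CE\sum_Te'_j\tau_j\le C\big(Q+\sqrt{\Delta Q}\big).$$

Since $Q\le\Delta/C_*$, it follows that $\mu-\Lambda\ge c_0\Delta/4$ with high probability.

*Step 3: fluctuations.* Theorem 2(a) gives $E\Lambda=E(\Lambda-N)^2=EN\le n_1$. Also $\operatorname{Var}(M\mid\mathcal G)\le\mu$. So, with high probability,

$$N\le Kn_1,\qquad\Lambda\le Kn_1,\qquad N\le\Lambda+K\sqrt{n_1},\qquad M\ge\mu-K\sqrt\mu.$$

Using $\sqrt\mu\le\sqrt{\mu-\Lambda}+\sqrt\Lambda$, we obtain $x:=M-N\ge c_0\Delta/8\ge1$ for large $C_*$.

*Step 4: rejection.* Put $s=M+N$. For $v\le1/2$, the integrand in (3.2) is at least $\exp(vx-v^2s)$. Integrating over $[x/(4s),x/(2s)]$ gives

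$$W\ge\frac{x}{4s}\exp\Big(\frac{x^2}{8s}\Big).$$

If $x\ge2N$, then $s\le2x$ and $W\ge e^{x/16}/8$. Otherwise $s\le4Kn_1$, and

$$W\ge\frac{1}{16Kn_1}\exp\Big(\frac{x^2}{32Kn_1}\Big).$$

Under the stated condition on $\Delta$, both bounds exceed $1/\alpha$ when $C_*$ is large. ■

In the rest of the appendix, probabilities include the randomness of the design. Under Assumptions 4–5, the plans with $U_i\le1$ lie in a compact subset of the open orthant and have a bounded density. That density is bounded below at attainable points near the frontier over $\mathcal T$.

**Lemma A2.** *Under Assumptions 3–5, the expected numbers of FDH-, VRS- and CRS-efficient firms in $T$ are $O(n^{1-1/d})$, $O(n^{1-2/(d+1)})$ and $O(n^{1-2/d})$. Further, $EQ=O(n^{1-2/d})$ for FDH, and also for VRS if $\Psi$ is convex.*

**Proof.** Fix $Z_j\in\mathcal T$ and a small $t>0$. Another firm satisfies $\|Z_i-Z_j\|\le t$, $Y_i\ge Y_j$ and $U_i\le t$ with probability at least $ct^d$. Since $g$ is Lipschitz and input shares are bounded below, such a firm dominates the point of level $g_j+Ct$ on ray $j$. Hence, for the FDH rule and any fixed set $S$ of other firms,

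$$\operatorname{Prob}\big(h_j(S)>g_j+Ct\mid Z_j\big)\le\exp(-c|S|t^d).\tag{A.1}$$

Thus $E(\tau_j^l\mid Z_j)=O(n^{-l/d})$ for $l=1,2$. This bounds $EQ$, since VRS levels are at most FDH levels. Given the others, firm $j$ is FDH-efficient with probability at most $L\tau_j$, which gives the first count. By (A.1), efficient firms with $U_j>1$ contribute $O(1)$ to each count.

The remaining argument follows the entropy method of Brunel (2020). We use the theorem of Bronshtein (1976) in the following form. For $k\ge2$, the convex subsets of a fixed ball in $\mathbb R^k$ are covered by $\exp(C\epsilon^{-(k-1)/2})$ brackets $K^-\subset K^+$, each with $K^+\setminus K^-$ of Lebesgue measure at most $\epsilon$.

Let $P^*$ be the law of a plan restricted to $\{U\le1\}$. Let $H$ be the convex hull of the firms $i\ne j$ with $U_i\le1$. A VRS-efficient firm $j$ is not interior to $H$. The upper bracket $K^+$ of $H$ contains all these firms, so a union bound gives

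$$\operatorname{Prob}\big(P^*(\mathbb R^k\setminus K^+)>t\big)\le\exp\{C\epsilon^{-(k-1)/2}-(n-1)t\},\qquad k=d.$$

Take $\epsilon=n^{-2/(k+1)}$. Since $P^*(K^+\setminus H)\le C\epsilon$, the expected mass outside $H$ is $O(\epsilon)$. This gives the VRS count.

For CRS, apply the same argument to the central projections of the plans onto the unit simplex. They have a bounded density in dimension $k=d-1$. When $k=1$, at most two of them fail to be interior to the hull of the others. ■

**Proof of Proposition 1.** Let $N_k$ be the number of $h^k$-efficient firms in $T$, so that $N=N_1-N_0$. For a given rule, say that $i$ *masks* $j\in T$ if $j$ is inefficient but becomes efficient when $i$ is deleted. Let $K_i$ be the number of firms masked by $i$. By Carathéodory's theorem, at most $d+1$ other firms suffice to make a firm inefficient. So each firm is masked by at most $d+1$ others.

Suppose that, for some $t_n\to0$ and outside an event of probability $O(n^{-3})$,

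$$\max_iK_i\le C\log n,\qquad U_j\le Ct_n\ \text{ for every efficient or masked }j\in T.\tag{A.2}$$

The inequality of Efron and Stein (1981) bounds the variance of a function of independent observations by the expected sum of its squared changes under deletion of one observation. Deleting $i$ changes $N_k$ by at most $K_i+\mathbf 1\{i\in T\text{ is efficient}\}$. Hence (A.2) implies

$$EN_k\le Cnt_n+C,\qquad\operatorname{Var}N_k\le Cnt_n\log n+C.\tag{A.3}$$

*Case (a).* Suppose that $i$ dominates $j\in T$ and that $U_j\le t$. Take the affine function that supports $\Psi$ at the frontier point of ray $j$. It is non-negative at $i$ and at most $Ct$ at $j$. Its coefficients are bounded away from zero, so the two plans are within $Ct$ of each other.

With $t=n^{-1/d}$, such a firm $j$ is therefore undominated with probability at least $(1-C/n)^{n-1}$. Hence $EN_1\ge cn^{1-1/d}$.

Now take $t_n=(C_0\log n/n)^{1/d}$ with $C_0$ large. Applying (A.1) with each pair of firms deleted gives the second part of (A.2). A firm masked by $i$ is dominated by $i$, so it lies within $Ct_n$ of $i$. A binomial tail bound gives the first part. By (A.3), $N_1/EN_1\to1$ in probability. Lemma A2 gives $EN_1=O(n^{1-1/d})$ and $EN_0=o(EN_1)$, which proves (a).

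*Case (b).* Let $s$ be the sum of the outputs, and put

$$\zeta=s^{-1}(x_1-x_p,\dots,x_{p-1}-x_p,\ y_1,\dots,y_{q-1})\in\mathbb R^{d-2}.$$

For $s>0$, the cone $\Psi$ is $\{\omega\ge sG(\zeta)\}$ for an extended-valued convex function $G$. Let $V=\omega-sG(\zeta)$ be the height above the frontier. On the design, $s$ is bounded above and away from zero. By disposability and the lower bound on input shares, $V$ is a bi-Lipschitz function of $\omega$ along each ray. Hence $V\asymp U$ near the frontier.

Choose $\delta>0$ such that two properties hold within $2\delta$ of the $(s,\zeta)$-coordinates of the frontier over $\mathcal T$. The eigenvalues of $G''$ lie in $[c,C]$, and the density of $(V,s,\zeta)$ is bounded below for small $V\ge0$. Let $\Omega$ be the corresponding $\delta$-neighborhood.

*(i) Approximation of the frontier.* Put $t=t_n=(C_0\log n/n)^{2/d}$. Form a grid of cells with $0\le V\le t$, of side $\delta/4$ in $s$ and side $\sqrt t$ in $\zeta$. Each cell inside the $2\delta$-neighborhood has probability at least $ct^{d/2}$. For large $C_0$, all such cells contain at least three firms, outside an event of probability $O(n^{-3})$.

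Delete any two firms and fix $(s_0,\zeta_0)\in\Omega$. In the layer of cells just above $s_0$, choose a firm from each cell diagonally adjacent to that of $\zeta_0$. Then $\zeta_0=\sum\alpha_l\zeta_l$ for some convex weights $\alpha_l$. Combine the plans with weights proportional to $\alpha_l/s_l$. The result has $\zeta=\zeta_0$, $s\ge s_0$ and, by Taylor's formula, $V\le Ct$. Repeat this in the layer below $s_0$ and mix the two results.

Thus the convex hull of the remaining firms contains a point of height at most $Ct$ over every point of $\Omega$. This gives the second part of (A.2) for both rules, and also $\max_T\tau_j\le Ct_n$.

*(ii) Masking is local in $\zeta$.* Let $i$ mask $j$, under either rule. Linear programming duality gives an affine function $\ell$ that is increasing in $\omega$ at fixed $(s,\zeta)$, zero at $j$, negative at $i$, and non-negative at every other firm. After normalization,

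$$\ell=V+s\,\psi(\zeta)-\ell_0,$$

where $\psi$ is $G$ minus an affine function.

By (i), $s\psi(\zeta)-\ell_0\ge-Ct$ on $\Omega$. At $(s_j,\zeta_j)$ this expression equals $-V_j\le0$. Varying $s$ by $\pm\delta/2$ gives $|\psi(\zeta_j)|\le Ct$, and then $|\ell_0|\le Ct$. So $\psi\ge-Ct$ near $\zeta_j$, and the upper bound on $G''$ yields $\|\psi'(\zeta_j)\|\le C\sqrt t$.

Since $\ell$ is negative at $i$, we have $\psi(\zeta_i)\le Ct$. Convexity of $\psi$ and the lower bound on $G''$ near $\zeta_j$ now give $\|\zeta_i-\zeta_j\|\le C\sqrt t$.

The firms masked by $i$ therefore lie in a set, determined by firm $i$, of probability $O(t^{d/2})=O(\log n/n)$. A binomial tail bound completes (A.2). By (A.3),

$$EN=O(n^{1-2/d}\log n),\qquad\operatorname{Var}N=O(n^{1-2/d}\log^2n).$$

*(iii) A lower bound for $EN$.* Now put $t=n^{-2/d}$. Condition on a firm $j\in T$ with $V_j\le t$. Let $\psi\ge0$ be $G$ minus its tangent at $\zeta_j$, and let $s_*=s_j+\delta/4$. For a small constant $\epsilon>0$, consider the following event.

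- For each orthant at $\zeta_j$, some firm has $\zeta$ in that orthant, $\|\zeta-\zeta_j\|\le\sqrt{\epsilon t}$, $V\le\epsilon t$ and $s\in[s_*,s_*+\delta/4]$.
- No firm other than $j$ has both $s<s_*$ and $V+s\psi(\zeta)\le t$.

The sets to be occupied have probability of order $1/n$. The set to be empty is disjoint from them and has probability $O(1/n)$. So the event has probability bounded away from zero.

On this event, combine the firms in the first item as in (i) and rescale. This gives a point of the CRS estimate over $(s_j,\zeta_j)$ with height at most $C_1\epsilon t$. Thus $j$ is CRS-inefficient if $V_j>C_1\epsilon t$.

Next consider the affine function

$$V+s\psi(\zeta)-t(s_*-s)/s_*.$$

It is non-negative at every firm other than $j$. For large $n$ it increases in inputs and decreases in outputs, because it differs by $O(t)$ from a tangent whose coefficients are bounded away from zero. It is negative at $j$ if $V_j<c_1t$, for a constant $c_1\in(0,1)$ that does not depend on $\epsilon$. In that case $j$ is VRS-efficient.

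Choose $\epsilon=c_1/(2C_1)$. A firm lies in $T$ and has $c_1t/2<V_j<c_1t$ with probability at least $ct$. Hence $EN\ge cn^{1-2/d}$. Since $d\ge3$, Chebyshev's inequality finishes the proof. ■

**Proof of Corollary 1.** Let $\nu_n=EN$.

(a) Let $\sigma$ be the common mean. Then $S_0-S_1=\sigma\Lambda$. Given $\mathcal G$, $S_1/\sigma$ is a sum of $m$ independent standard exponentials. By Lemma A2, $m/|T|\to1$ and $N/m\to0$ in probability. Theorem 2(b) then shows that $\sqrt N(\Gamma-1)$ is asymptotically standard normal. The same centering and scaling take the $F(2N,2m)$ distribution to the standard normal.

(b) Under $H_0$ all $e_j$ vanish. Lemma A1 gives

$$E|\mu-\Lambda|+E\sum\pi_j^2\le C\,EQ,$$

where the sum is over the $h^1$-inefficient firms in $T$. For convexity with $d=2$, Lemma A2 gives $EQ=O(1)$. For constant returns, step (i) above gives $EQ=O(n(\log n/n)^{4/d})$. In the stated dimensions, therefore, $EQ=o(\sqrt{\nu_n})$.

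It follows that $\mu=\Lambda+o_p(\sqrt{\nu_n})$ and $\operatorname{Var}(M\mid\mathcal G)/\nu_n\to1$ in probability. By the central limit theorem for Bernoulli sums, $(M-\mu)/\sqrt{\nu_n}$ is asymptotically standard normal given $\mathcal G$. It is thus asymptotically independent of the $\mathcal G$-measurable variable $(\Lambda-N)/\sqrt{\nu_n}$, which is asymptotically standard normal by Theorem 2(b). Adding the two and using $(M+N)/\nu_n\to2$ gives the result. ■
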